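# Bayesian Density Regression with Learned Nodes Can Outperform the Gaussian Process It Approximates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic Gaussian process models for density regression are often fitted by replacing the process with its conditional expectation given its values at a few nodes, whose positions are learned from the data. We study this node model, with a prior on the number of nodes, as a statistical model in its own right. We first show that it loses little. For any Hölder continuous covariance with light tailed hyperparameters, and any true conditional density at which the full model has average posterior Kullback-Leibler risk $r_n\le1$, the node model has average predictive risk $O\{(r_n+1/n)\log n\}$. We then show that it can gain a power of $n$. Take the square exponential kernel, bounded predictors, polynomially tailed scale priors and a large enough working dimension. Up to logarithms, the node posterior contracts at rate $n^{-\alpha/(2\alpha+r+1)}$ when the unnormalized log density is a finite sum of $\alpha$-Hölder functions of $r$ linear combinations each, and at rate $n^{-1/5}$ when it belongs to Barron's class. Neither exponent involves the number $p$ of predictors. For every $p\ge3$ we exhibit a density at which the node posterior attains the exponent $\alpha/(2\alpha+2)$, while the full posterior, under the same hyperprior, cannot exceed $\alpha/(2\alpha+p)$.

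**Keywords:** Density Regression, Gaussian Process, Predictive Process, Inducing Points, Posterior Contraction, Dimension Reduction

## 1 Introduction

Tokdar, Zhu and Ghosh (2010) model a conditional density $p(y\mid\mathbf x)$ by applying a logistic transform to a Gaussian process indexed by the response and a linear projection of the predictors. Their paper contains two priors. Its consistency theorems concern the Gaussian process $W$ itself. Its data analyses use $Z_{\mathcal N}=\mathbb E[W\mid W(u),u\in\mathcal N]$, where $\mathcal N$ is a small set of nodes that receive a uniform prior and move during posterior sampling. We call these the *full model* and the *node model*.

The same substitution is known as the predictive process in spatial statistics (Banerjee et al. 2008) and as the subset of regressors approximation in machine learning (Quiñonero-Candela and Rasmussen 2005). Learning the nodes has been advocated by Snelson and Ghahramani (2006), Tokdar (2007), Guhaniyogi et al. (2011) and Rossi et al. (2021). It is natural to ask what the substitution costs, and what is gained by letting the nodes move.

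Existing theory mostly seeks conditions under which a low rank method matches the full one. Burt, Rasmussen and van der Wilk (2020) and Nieman, Szabó and van Zanten (2022) give such conditions for variational approximations in Gaussian regression, in terms of the spectrum of the kernel. For density regression with subspace projection, Tokdar (2011) obtained nearly minimax rates for the full model by extending van der Vaart and van Zanten (2009). Kim et al. (2026), who derive rates for a finite rank logistic Gaussian process of their own, point out that this result does not cover the node approximation used in computation.

Our first result compares the two models without reference to a smoothness class or a spectrum. If the full prior gives mass $e^{-\Phi}$ to a Kullback-Leibler ball, using hyperparameters of polynomial size, then the node prior gives a comparable ball mass $e^{-C\Phi\log n}$, using $O(\Phi)$ nodes. The kernel only needs to be Hölder continuous, and the center of the ball is arbitrary. A prior mass bound is also necessary for small average posterior risk. Hence, under light tailed hyperpriors, the node model inherits the actual performance of the full model up to a logarithm, whether or not that performance has been calculated.

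Our second result is that the comparison cannot be reversed. With the kernel and hyperpriors of Tokdar, Zhu and Ghosh, the node model adapts to sums of functions of different low dimensional projections, even when these projections together span $\mathbb R^p$. We prove that the full model does not, although it learns a projection and all its length scales. Thus the device introduced to make computation feasible can improve the rate of convergence by a power of $n$.

Giordano, Ray and Schmidt-Hieber (2022) showed in regression that Gaussian priors cannot exploit compositional structure optimally. Priors built for such structure can exploit it, with better exponents than ours; see Yang and Tokdar (2015) on additive processes and Finocchio and Schmidt-Hieber (2023) on deep ones. The point here is that a standard approximation, with no such structure built in, already removes the dimension from the exponent.

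Section 2 describes the models. Section 3 shows that little is lost by using nodes, and Section 4 shows what can be gained. Proofs are in the Appendix.

## 2 Model

Let $\mathbf x$ take values in the unit ball of $\mathbb R^p$. Transform the response to $t=G_0(y)\in[0,1]$ by a fixed continuous, strictly increasing distribution function. The data $(\mathbf x_i,t_i)$, $i\le n$, are independent and identically distributed, with conditional density $p_0(t\mid\mathbf x)$. For another conditional density $f$ write
$$\mathrm{KL}(f)=\mathbb E_{\mathbf x}\int p_0\log\frac{p_0}{f}\,dt,\qquad d_H^2(f)=\mathbb E_{\mathbf x}\int(\sqrt f-\sqrt{p_0})^2dt .$$

Fix a working dimension $d\le p$ and let $T=[-1,1]^d\times[0,1]$. A $p\times d$ matrix $\mathbf B$ with unit columns $\mathbf b_j$ and a continuous function $w$ on $T$ define
$$p_w(t\mid\mathbf x)=\frac{e^{w(\mathbf B'\mathbf x,t)}}{\int_0^1e^{w(\mathbf B'\mathbf x,t')}dt'} .$$
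A hyperparameter $\theta\sim H$ specifies $\mathbf B$ and the covariance of a centered Gaussian process $W$ on $T$ with continuous paths. We assume that, for a fixed $\gamma\in(0,1]$,
$$\mathbb E_\theta\{W(u)-W(u')\}^2\le L_\theta^2\|u-u'\|^{2\gamma}. \tag{1}$$

The full prior $\Pi$ uses $f=p_W$. The node prior $\Pi_*$ uses $f=p_Z$, where
$$Z=\mathbb E_\theta[W\mid W(u_1),\ldots,W(u_k)].$$
The nodes $u_i$ are independent and uniform on $T$, and $k$ has mass function $\pi$. These are independent of each other and of $(\theta,W)$. Tokdar, Zhu and Ghosh fix $k$, but it must be allowed to grow for asymptotic purposes. We assume throughout that
$$c(k+1)^{-Ck}\le\pi(k)\le Ce^{-ck},\qquad k=0,1,\ldots, \tag{2}$$
which covers Poisson and geometric priors. When $k=0$, set $Z=0$. The letters $c,C$ denote positive constants that may change between occurrences. Posteriors are written $\Pi^{(n)}$ and $\Pi_*^{(n)}$.

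Theorem 3.1 and Corollary 3.2 need nothing more. The remaining results concern the square exponential covariance $\tau^2K$, where
$$K(u,u')=\exp\Big\{-\sum_{j=1}^{d+1}\beta_j^2(u_j-u'_j)^2\Big\}.$$
Write $\beta_y=\beta_{d+1}$ and $\boldsymbol\Gamma=[\beta_1\mathbf b_1:\cdots:\beta_d\mathbf b_d]$. In this case $Z=\sum_i\lambda_iK(\cdot,u_i)$. Given $\theta$ and the nodes, $Z/\tau$ is a standard Gaussian vector in the span of these $k$ functions, equipped with the reproducing kernel Hilbert space norm $\|\cdot\|_K$. We use the following condition.

**(H)** The parameters $\tau,\boldsymbol\Gamma,\beta_y$ are independent. Their densities are at least $c\tau^{-C}$ on $[1,\infty)$, $c(1+\|\boldsymbol\Gamma\|)^{-C}$ everywhere, and $c\beta_y^C$ on $(0,2]$, respectively. Also $\mathbb E(\tau^c+\sum_j\beta_j^{-c})<\infty$.

The inverse chi-square, multivariate $t$ and extreme gamma priors of Tokdar, Zhu and Ghosh satisfy (H). A function on a box is called $\alpha$-Hölder if it is the restriction of a function with finite $C^\alpha$ norm on the whole space.

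## 3 Posterior Convergence

We begin with the comparison of the two priors.

**Theorem 3.1.** *Assume (1) and (2). Let $p_0$ and the law of $\mathbf x$ be arbitrary. If $\epsilon,L>0$ and $\Phi\ge1$ satisfy*
$$\Pi(\mathrm{KL}\le\epsilon^2,\ L_\theta\le L)\ge e^{-\Phi},$$
*then*
$$\Pi_*(\mathrm{KL}\le C_0\epsilon^2,\ k\le96\Phi)\ge\exp\{-C\Phi\log(2+L+\Phi+1/\epsilon)\}.$$
*Here $C_0$ is universal, and $C$ depends only on $d$, $\gamma$ and the constants in (2).*

To see why, condition $W$ to lie in the ball. This changes its law by at most $\Phi$ in relative entropy. If an increment of the current interpolant is far from being a median of the corresponding increment of the conditioned process, then placing nodes at its two ends reveals a fixed amount of that entropy. On average this can happen only $O(\Phi)$ times. Once it stops, the interpolant inherits the accuracy of the conditioned process. The entropy accounting follows the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). The choice of nodes resembles target dependent greedy interpolation (Wenzel, Santin and Haasdonk 2023).

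Let $\hat p_i=\int f\,d\Pi_*^{(i)}$ be the predictive density of the node model. Define the average posterior risk of the full model by
$$r_n=\frac1n\sum_{i=0}^{n-1}\mathbb E\int\mathrm{KL}(f)\,d\Pi^{(i)} .$$

**Corollary 3.2.** *Assume (1), (2) and $H(L_\theta>v)\le Ce^{-v^c}$ for all $v>0$. For every $p_0$, every law of $\mathbf x$ and every $n\ge2$ with $r_n\le1$,*
$$\frac1n\sum_{i=0}^{n-1}\mathbb E\,\mathrm{KL}(\hat p_i)\le C\Big(r_n+\frac1n\Big)\log n,$$
*where $C$ depends only on the prior.*

For the square exponential kernel, prior mass alone also controls the whole posterior, including the number of nodes it uses.

**Theorem 3.3.** *Take the square exponential kernel and assume (H). Suppose $\epsilon_n\to0$, $n\epsilon_n^2\ge1$ and $\Pi_*(\mathrm{KL}\le\epsilon_n^2)\ge e^{-n\epsilon_n^2}$. Then for every $M_n\to\infty$,*
$$\Pi_*^{(n)}\big(d_H\le M_n\epsilon_n\sqrt{\log n},\ \ k\le M_nn\epsilon_n^2\big)\to1\quad\text{in probability}.$$

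The difficulty is that (H) allows exponentially large $\tau$, and Section 4 will need such values. Covering the parameter space is then too expensive. Instead we compare each response with an auxiliary draw from $p_0$. This removes the normalizing integral and reduces testing to counting sign patterns of polynomials.

**Remark.** Let $H$ satisfy (H), and let $H'\le CH$ be a hyperprior satisfying the tail condition of Corollary 3.2. Suppose the full model under $H'$ has risk $r_n=o(1/\log n)$. Then (7) below and Theorem 3.3 show that the node posterior under $H$ contracts at rate $(r_n+1/n)^{1/2}\log n$.

In particular, the node model adapts to smoothness and to the dimension of the central subspace. For this we need a tail on $\beta_y$ such as that of a gamma distribution.

**Corollary 3.4.** *Take the square exponential kernel, assume (H), and let the density of $\beta_y$ be at least $ce^{-C\beta_y}$ on $[1,\infty)$. Let $p_0(t\mid\mathbf x)\propto e^{v(\mathbf B_0'\mathbf x,t)}$, where $\mathbf B_0$ has $d_0\le d$ orthonormal columns and $v$ is $\alpha$-Hölder. Then the node posterior probability of*
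$$d_H\le n^{-\alpha/(2\alpha+d_0+1)}\log^Cn,\qquad k\le n^{(d_0+1)/(2\alpha+d_0+1)}\log^Cn$$
*tends to one in probability.*

This is the exponent obtained for the full model by Tokdar (2011).

## 4 Gains from Learning the Nodes

Subspace projection helps when a single small subspace carries all the information about the response. The next result allows different components of the log density to use different subspaces. One may take $d=p$ and $\mathbf B_0=\mathbf I_p$.

**Theorem 4.1.** *Take the square exponential kernel and assume (H). Let $p_0(t\mid\mathbf x)\propto e^{v(\mathbf B_0'\mathbf x,t)}$, where $\mathbf B_0$ is $p\times d$ with unit columns.*

1. *Suppose $v(u)=\sum_{j=1}^Jq_j(u)g_j(\mathbf A_ju)$, with polynomials $q_j$, matrices $\mathbf A_j$ of size $r\times(d+1)$, and $\alpha$-Hölder functions $g_j$. Then*
$$\Pi_*^{(n)}\big(d_H\le n^{-\alpha/(2\alpha+r+1)}\log^Cn\big)\to1\quad\text{in probability}.$$

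2. *Suppose $v(u)=\int\cos(\omega'u+\phi)\,\mu(d\omega,d\phi)$ for a measure $\mu$ with $\int(1+\|\omega\|)\,d\mu<\infty$. Then*
$$\Pi_*^{(n)}\big(d_H\le n^{-1/5}\log^Cn\big)\to1\quad\text{in probability}.$$

The prior does not depend on $J$, $r$, $\alpha$ or the directions. The second class is that of Barron (1993).

The result holds because nearly flat kernels centered along an $r$-dimensional plane generate polynomials in the coordinates of that plane. Degree $m$ requires $O(m^r)$ nodes, and different groups of nodes can use different planes. The coefficients are of size $e^{O(m\log m)}$, and the polynomial tail of $\tau$ makes them affordable. Generating polynomials in this way is familiar from neural network approximation (Mhaskar 1996) and flat kernel limits (Driscoll and Fornberg 2002).

**Example 1.** Let $p_0(t\mid\mathbf x)\propto\exp\{\sum_{j\le J}g_j(\mathbf a_j'\mathbf x,t)\}$ with $\alpha$-Hölder $g_j$, and take $d=p$. The node posterior attains the exponent $\alpha/(2\alpha+3)$ for every fixed $J$ and $p$, although the central subspace may be all of $\mathbb R^p$.

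The full model cannot use this mechanism. To prove it, let $m_l=2^{l^2}$ and $a_l=l^{-2}m_l^{-\alpha}$, and define
$$p_0(t\mid\mathbf x)\propto e^{tG(\mathbf x)},\qquad G(\mathbf x)=c_0+\sum_{j=1}^p\sum_{l\ge1}a_l\cos(m_lx_j), \tag{3}$$
with $c_0$ chosen so that $G\ge1$. Each inner sum is $\alpha$-Hölder.

**Theorem 4.2.** *Let $p\ge3$ and $\alpha>0$. Let $p_0$ be given by (3), and let $\mathbf x$ have a density bounded away from zero on the unit ball. Take the square exponential kernel with $d=p$ and assume (H). For every $\eta>0$,*
$$\Pi_*^{(n)}\big(d_H\le n^{-\alpha/(2\alpha+2)}\log^Cn\big)\to1,\qquad\Pi^{(n)}\big(d_H\le n^{-\alpha/(2\alpha+p)-\eta}\big)\to0$$
*in probability. For an arbitrary fixed hyperprior on this kernel and any working dimension, the second assertion holds with $n^{-\alpha/p-\eta}$ as the radius.*

The proof is a dichotomy that is uniform over all hyperparameters. A process that is smooth in some direction cannot follow the oscillations of $G$. A process that is flexible in every direction has too many degrees of freedom, and is very unlikely to stay near $G$.

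**Example 2.** With $p=10$ and $\alpha=2$, the node posterior has error at most $n^{-1/3+o(1)}$ at (3). The full posterior has error at least $n^{-1/7-o(1)}$.

## 5 Discussion

Node approximations are usually judged by their closeness to the full Gaussian process. Theorem 4.2 shows that this criterion can mislead. In that example the two posteriors become asymptotically singular, and the approximation is the more accurate one.

Some questions remain. We have not shown that the $r+1$ in Theorem 4.1 is necessary; an estimator told the structure would have $r$ in its place. Corollary 3.2 does not cover full models that rely on superpolynomially large hyperparameters. Finally, our results concern the exact node posterior with a random number of nodes. They do not address fixed $k$, or the time a Markov chain needs to find the aligned configurations used in the proof.

## Appendix: Technical Details

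We use four standard facts. For either prior, denoted here by $P$, let $D_n=\int\prod_{i\le n}(f/p_0)(t_i\mid\mathbf x_i)\,dP$. The chain rule and Jensen's inequality give (Barron 1998)
$$\sum_{i<n}\mathbb E\,\mathrm{KL}\Big(\int f\,dP^{(i)}\Big)=-\mathbb E\log D_n\le n\epsilon^2-\log P(\mathrm{KL}\le\epsilon^2). \tag{4}$$
Since $\mathbb E\log_+D_n\le\mathbb ED_n\le1$, Markov's inequality gives
$$\Pr(D_n<e^{-v})\le(1-\mathbb E\log D_n)/v . \tag{5}$$
By Fubini's theorem,
$$\mathbb E\{D_nP^{(n)}(A)\}\le P(A). \tag{6}$$
Finally, by Hoeffding's lemma, if the unnormalized logarithms of $f$ and $p_0$ differ by at most $\epsilon$ uniformly, then $\mathrm{KL}(f)\le\epsilon^2/2$.

**Lemma A.1.** *Fix $\mathbf B$. Let $Q$ be a probability measure on continuous functions $w$ with $\mathrm{KL}(p_w)\le\epsilon^2$. Suppose a continuous function $z$ satisfies*
$$Q\{w(u)-w(u')\ge z(u)-z(u')-8\epsilon\}\ge1/4\quad\text{for all }u,u'\in T.$$
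*Then $\mathrm{KL}(p_z)\le C_0\epsilon^2$ for a universal $C_0$.*

*Proof.* Put $\varphi(a)=e^a-1-a$ and $\omega(a)=\min(|a|,a^2)$. Then $\varphi\ge c\omega$ everywhere, $\varphi\le\omega$ on $(-\infty,0]$, and $\omega(a+b)\le4\omega(a)+4\omega(b)$. Let $\Psi(f,g)=f\log(f/g)-f+g$. This is nonnegative and equals $f\varphi(\log(g/f))$ when $f>0$.

Fix $\mathbf x$ and suppress it. Write $f=p_0(\cdot\mid\mathbf x)$ and $\kappa=\iint\Psi(f,p_w)\,dt\,dQ$, so that $\mathbb E_{\mathbf x}\kappa\le\epsilon^2$. Choose $t'$ with $f(t')>0$ and
$$\int\varphi\big(\log\{p_w(t')/f(t')\}\big)\,dQ\le\kappa.$$
By Markov's inequality there is an $a\ge0$ with $\omega(a)\le C\kappa$ such that $|\log\{p_w(t')/f(t')\}|\le a$ with $Q$-probability at least $7/8$.

Set $b=a+8\epsilon$ and $g(t)=f(t')e^{z(t)-z(t')-b}$. Applying the hypothesis to $(t,t')$ and to $(t',t)$ gives, for every $t$,
$$Q\{p_w(t)\ge g(t)\}\ge1/8,\qquad Q\{p_w(t)\le e^{2b}g(t)\}\ge1/8 .$$
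If $g(t)\ge f(t)$, then $\Psi(f,g)\le\Psi(f,p_w)$ at $t$ on the first event. If $g(t)<f(t)$, then $\log(f/g)\le\log_+(f/p_w)+2b$ at $t$ on the second. In both cases
$$\Psi(f,g)\le C\int\Psi(f,p_w)\,dQ+4f\omega(2b).$$
Since $\omega(2b)\le C(\kappa+\epsilon^2)$, integration gives $\int\Psi(f,g)\,dt\le C(\kappa+\epsilon^2)$. The left side equals $\int f\log(f/p_z)\,dt+\varphi(\log\int g)$. Drop the last term and average over $\mathbf x$. □

*Proof of Theorem 3.1.* Put $\Lambda=2+L+\Phi+1/\epsilon$. Partition $T$ into cubes of side $\rho=1/\lceil\Lambda^{A}\rceil$, with $A$ a large constant. Each cube has uniform probability $\delta=2^{-d}\rho^{d+1}$. Let $\mathcal O$ be the set of functions whose oscillation on every cube is at most $\epsilon$.

By (1), Dudley's bound and Gaussian concentration, if $L_\theta\le L$ then the oscillation of $W$ on a given cube exceeds $CL\rho^\gamma(1+v)$ with probability at most $2e^{-v^2/2}$. Taking $v=\rho^{-\gamma/2}$ and $A$ large gives
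$$\Pr\nolimits_\theta(W\notin\mathcal O)\le\zeta:=2\delta^{-1}\exp(-\rho^{-\gamma}/2).$$
For any prescribed constant $C_1$, a large enough $A$ ensures $\zeta\le\delta^{C_1\Phi}$. For fixed nodes, $Z$ is the average of $W$ and $2Z-W$, and these have the same law. Since $\mathcal O$ is convex, $\Pi_*(Z\notin\mathcal O\mid\theta)\le2\zeta$.

The set of $\theta$ with $L_\theta\le L$ and $\Pr_\theta(\mathrm{KL}(p_W)\le\epsilon^2)\ge e^{-\Phi}/2$ has $H$-probability at least $e^{-\Phi}/2$. Fix such a $\theta$ and put
$$E=\{w\in\mathcal O:\mathrm{KL}(p_w)\le\epsilon^2\}.$$
Then $\Pr_\theta(W\in E)\ge e^{-3\Phi}$.

Reveal values of $W$ two at a time, starting with no nodes. Given the history, let $Z$ be the current conditional mean of $W$. Let $Q$ be the law of $W$ given the history and $W\in E$. Stop if $E$ has conditional probability zero, or if $Z\notin\mathcal O$, or if every ordered pair $(u,u')$ of cube centers satisfies
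$$Q\{W(u)-W(u')\ge Z(u)-Z(u')-4\epsilon\}\ge1/4 .$$
Otherwise take the first pair that fails, draw nodes $v,v'$ independently and uniformly from its two cubes, and reveal $W(v),W(v')$. Let $\mathbb P$ be the law of this experiment, $\nu$ its number of steps, and $\mathbb Q=\mathbb P(\cdot\mid W\in E)$.

The nodes are chosen using only revealed values and independent randomness. Therefore the conditional law of $W$ under $\mathbb P$ is the usual Gaussian one, and $Z$ is the usual interpolant at the current nodes.

At a step that is taken, consider the event
$$W(v)-W(v')<Z(v)-Z(v').$$
Its conditional probability under $\mathbb P$ is at most $1/2$, by symmetry. Under $\mathbb Q$ it exceeds $3/4$, because the chosen pair fails and both $W$ and $Z$ belong to $\mathcal O$. By Pinsker's inequality, the step contributes at least $1/8$ to the relative entropy of $\mathbb Q$ with respect to $\mathbb P$. That entropy is at most $3\Phi$, so the chain rule gives $\mathbb E_{\mathbb Q}\nu\le24\Phi$. Hence $\mathbb Q(\nu\le48\Phi)\ge1/2$.

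Under $\mathbb Q$ the first stopping condition almost surely never applies. If the procedure stops with $Z\in\mathcal O$, the third condition extends from centers to all pairs of points, with $8\epsilon$ in place of $4\epsilon$. By Lemma A.1, the final interpolant therefore belongs to
$$F=\mathcal O^c\cup\{z:\mathrm{KL}(p_z)\le C_0\epsilon^2\}.$$
Thus $\mathbb P(\nu\le48\Phi,\ Z\in F)\ge e^{-3\Phi}/2$.

On $\{\nu=j\}$, the law of $W$ and the $2j$ nodes under $\mathbb P$ has density at most $\delta^{-2j}$ with respect to their law when the nodes are independent and uniform. Summing over $j$ and removing $\mathcal O^c$ gives
$$\Pi_*(\mathrm{KL}\le C_0\epsilon^2,\ k\le96\Phi\mid\theta)\ge\tfrac12e^{-3\Phi}\delta^{96\Phi}\min_{k\le96\Phi}\pi(k)-2\zeta .$$
By (2) the first term is at least $\delta^{C_2\Phi}$, with $C_2$ independent of $A\ge1$. Choose $A$ so that $2\zeta$ is at most half of this, and integrate over $\theta$. □

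*Proof of Corollary 3.2.* Put $\epsilon^2=r_n+1/n$ and $A=\{\mathrm{KL}\le8\epsilon^2\}$. Choose $i<n$ at which the expected posterior risk of the full model is at most $r_n$. Then $\Pi^{(i)}(A)\ge1/2$ with probability at least $3/4$.

Convexity and the identity in (4) give $-\mathbb E\log D_i\le nr_n$. By (5), $D_i\ge e^{-4n\epsilon^2}$ with probability at least $3/4$. So (6) yields $\Pi(A)\ge e^{-4n\epsilon^2}/4$.

By the tail assumption, restricting to $L_\theta\le Cn^{1/c}$ removes at most half of this lower bound. Theorem 3.1, with $\Phi=7n\epsilon^2$, gives
$$\Pi_*(\mathrm{KL}\le8C_0\epsilon^2)\ge\exp(-Cn\epsilon^2\log n). \tag{7}$$
Now apply (4) to $\Pi_*$. □

*Proof of Theorem 3.3.* We may decrease $M=M_n$ so that $\bar k=\lfloor Mn\epsilon_n^2\rfloor\le n$. Let $\mathcal Z_n$ consist of the functions
$$z(\mathbf x,t)=\sum_{j\le\bar k}\lambda_j\exp\{-\|\boldsymbol\Gamma'\mathbf x-\mathbf c_j\|^2-(\beta_yt-e_j)^2\},\qquad\sum_j|\lambda_j|\le e^{n^4},$$
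with all other parameters unrestricted. There are at most $C\bar k$ real parameters.

*The prior concentrates on $\mathcal Z_n$.* Fix $k\le n$. By (H), outside an event of probability $Ce^{-cn^2}$, both $\tau$ and $\|Z/\tau\|_K$ are at most $e^{n^2}$, while every $\beta_j$ and every distance between nodes is at least $e^{-n^2}$. Rescale coordinates by the $\beta_j$. The kernel becomes $e^{-\|u-u'\|^2}$, and the nodes are at least $e^{-2n^2}$ apart. The function
$$f_i(u)=e^{-\|u-u_i\|^2}\prod_{j\ne i}\Big\{1-\frac{(u-u_i)'(u_j-u_i)}{\|u_j-u_i\|^2}\Big\}$$
equals one at $u_i$ and zero at the other nodes, so $\lambda_i=\langle Z,f_i\rangle_K$.

For a multi-index $a$, the function $e^{-\|u\|^2}u^a$ has squared norm $a!/2^{|a|}$. Expanding the product gives $\|f_i\|_K\le\sqrt{k!}\,(1+Ce^{2n^2})^k$. Thus $\sum|\lambda_i|\le e^{n^4}$ for large $n$. Together with (2), this yields
$$\Pi_*(k>\bar k\text{ or }Z\notin\mathcal Z_n)\le Ce^{-c\bar k}. \tag{8}$$

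*A test.* Draw auxiliary responses $t_i'\sim p_0(\cdot\mid\mathbf x_i)$ independently. For $z\in\mathcal Z_n$ put
$$\psi_z=\frac{a-b}{a+b},\qquad a=p_z(t\mid\mathbf x)\,p_0(t'\mid\mathbf x),\qquad b=p_z(t'\mid\mathbf x)\,p_0(t\mid\mathbf x).$$
Bounded transforms of likelihood ratios of this kind are used by Baraud, Birgé and Sart (2017). Let $\psi_{z,i}$ be the value at observation $i$, and put $s^2=M^2\epsilon_n^2\log n$. Reject when
$$\sup_{z\in\mathcal Z_n}\sum_i\big(\psi_{z,i}-\psi_{z,i}^2/2\big)>ns^2/8 .$$

Suppose the responses come from $p_z$, with $z\in\mathcal Z_n$. Interchanging $t$ and $t'$ shows that
$$\mathbb E\psi_z=\mathbb E\psi_z^2=\Delta:=\tfrac12\,\mathbb E_{\mathbf x}\iint\frac{(a-b)^2}{a+b}\ \ge\ \mathbb E_{\mathbf x}\Big\{1-\Big(\int\sqrt{p_zp_0}\Big)^2\Big\}\ \ge\ \tfrac12d_H^2(p_z).$$
The summands for this $z$ are bounded by $3/2$, with mean $\Delta/2$ and variance at most $9\Delta/4$. If $d_H(p_z)>s$, Bernstein's inequality bounds the probability of not rejecting by $e^{-cns^2}$.

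Now suppose the responses come from $p_0$. Condition on the $\mathbf x_i$ and the unordered pairs $\{t_i,t_i'\}$. Then $\psi_{z,i}=\sigma_i\bar\psi_{z,i}$, where the $\sigma_i$ are independent fair signs and $\bar\psi_{z,i}$ is computed with the pair in increasing order. Moreover
$$\psi_z=\tanh\Big[\tfrac12\Big\{z(\mathbf x,t)-z(\mathbf x,t')-\log\frac{p_0(t\mid\mathbf x)}{p_0(t'\mid\mathbf x)}\Big\}\Big].$$

We claim that the vectors $(\bar\psi_{z,i})_{i\le n}$ have a $2/n$-net in the maximum norm with at most $n^{C\bar k}$ elements. We use the fact that $N$ real polynomials of degree at most $D$ in $q$ variables have at most $(CDN)^q$ sign patterns (Warren 1968; Pollack and Roy 1993). The two stage count below follows Bartlett, Maiorov and Meir (1998).

Put $U=2n^4$. Replace $e^{-v}$ by its Taylor polynomial of degree $10U$ for $0\le v\le U$, and by zero for $v>U$. The error is at most $e^{-U}$, so each $z$ changes by at most $e^{-n^4}$. At the $2n$ evaluation points, the choices between the two pieces are determined by the signs of $2n\bar k$ quadratic polynomials in the parameters. This gives at most $n^{C\bar k}$ possibilities.

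Within each possibility, the $n$ modified differences $z(\mathbf x_i,t_i)-z(\mathbf x_i,t_i')$ are polynomials of degree at most $Cn^4$ in the parameters. Locating each modified $\bar\psi_{z,i}$ in a grid of mesh $1/n$ requires the signs of $O(n^2)$ such polynomials. This gives a further factor $n^{C\bar k}$ and proves the claim.

For any fixed vector $\psi$ we have $\mathbb E\exp\sum_i(\sigma_i\psi_i-\psi_i^2/2)\le1$. Passing to the net changes the statistic by at most $4$. The probability of rejection under $p_0$ is therefore at most $\exp(C\bar k\log n+4-ns^2/8)$, which tends to zero.

*Conclusion.* By (4) and (5), $D_n\ge\exp(-\sqrt M\,n\epsilon_n^2)$ with probability tending to one. Consider the posterior numerator of $\{d_H>s\text{ or }k>\bar k\}$, multiplied by the indicator of not rejecting. By (8) and the bound on the error of the second kind, its expectation is at most $Ce^{-c\bar k}+e^{-cns^2}$. This is negligible compared with the lower bound on $D_n$. □

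The next lemma is a version of the prior mass estimate of van der Vaart and van Zanten (2009), adapted to (H).

**Lemma A.2.** *Assume (H) and fix $A>0$. Let $a_1,\ldots,a_{d+1}\in\{1,m\}$, with $r\ge1$ of them equal to $m$. If $a_{d+1}=m$, assume also the condition on $\beta_y$ in Corollary 3.4. Let $v(u)=\int e^{i\omega'u}\mu(d\omega)$ be real, where $\mu$ has total variation at most $m^A$ and is supported on $\{|\omega_j|\le a_j\text{ for all }j\}$. For any $\mathbf B_0$ with unit columns and all large $m$,*
$$\Pi\Big\{\sup_{\mathbf x,t}|W(\mathbf B'\mathbf x,t)-v(\mathbf B_0'\mathbf x,t)|\le m^{-A},\ L_\theta\le m^C\Big\}\ge\exp(-m^r\log^Cm).$$

*Proof.* For a large constant $A_1$, require $\beta_j\in[a_j,2a_j]$, $\|\mathbf B-\mathbf B_0\|\le m^{-A_1}$ and $\tau\in[m^{A_1},2m^{A_1}]$. This has probability at least $e^{-Cm}$. It gives (1) with $\gamma=1$ and $L_\theta\le m^C$. Since $v$ has Lipschitz constant $O(m^{A+1})$, replacing $\mathbf B_0$ by $\mathbf B$ causes an error $o(m^{-A})$.

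For $\omega$ in the support of $\mu$,
$$e^{i\omega'u}=c_\omega\int_{\mathbb R^{d+1}}K(u,u')e^{i\omega'u'}du',\qquad0<c_\omega\le Cm^r.$$
Truncate the integral to $[-m,m]^{d+1}$ and integrate against $\mu$. The result is within $o(m^{-A})$ of $v$ on $T$, and its norm $\|\cdot\|_K$ is at most $m^{A_1}\le\tau$. By the Cameron-Martin formula, recentering a uniform ball at this function multiplies its probability by at least $e^{-1/2}$.

After rescaling, $T$ is covered by $Cm^r$ unit cubes. On a unit cube, the standard square exponential process stays in $[-\delta,\delta]$ with probability at least $\exp\{-C\log^{d+2}(1/\delta)\}$ for small $\delta$ (van der Vaart and van Zanten 2009, Lemma 4.6). Symmetric convex events under a centered Gaussian measure are nonnegatively correlated (Royen 2014), so these bounds can be multiplied. Take $\delta=m^{-A}/(2\tau)$. □

*Proof of Corollary 3.4.* Extend $v$ to a compactly supported $\alpha$-Hölder function. Apply a smooth Fourier cutoff that is supported in $[-m,m]^{d_0+1}$ and equals one on $[-m/2,m/2]^{d_0+1}$. The uniform error is $O(m^{-\alpha})$. Complete $\mathbf B_0$ with arbitrary unit columns and apply Lemma A.2 with $r=d_0+1$.

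Theorem 3.1 then gives
$$\Pi_*(\mathrm{KL}\le Cm^{-2\alpha})\ge\exp(-m^{d_0+1}\log^Cm).$$
Take $m=n^{1/(2\alpha+d_0+1)}$ and apply Theorem 3.3. □

**Lemma A.3.** *Assume (H). Let $h(u)=\sum_{i\le k}\lambda_ie^{-\beta^2\|u-u_i\|^2}$, with $k\ge1$, $u_i\in T$ and $0<\beta\le1$. If $R\ge\max(2,k,1/\beta,1/\epsilon,\sum|\lambda_i|)$, then for any $\mathbf B_0$ with unit columns,*
$$\Pi_*\Big\{\sup_{\mathbf x,t}|Z(\mathbf B'\mathbf x,t)-h(\mathbf B_0'\mathbf x,t)|\le\epsilon\Big\}\ge R^{-Ck}.$$

*Proof.* Require exactly $k$ nodes, each within $cR^{-4}$ of the corresponding $u_i$. Require also that $(\boldsymbol\Gamma,\beta_y)$ be within $cR^{-4}$ of $(\beta\mathbf B_0,\beta)$, and that $\tau\in[R,2R]$. This has probability at least $R^{-Ck}$.

Let $\tilde h$ be the combination of the resulting kernels with the original coefficients $\lambda_i$. For small $c$, $\tilde h(\mathbf B'\mathbf x,t)$ is uniformly within $\epsilon/2$ of $h(\mathbf B_0'\mathbf x,t)$. Also $\|\tilde h\|_K\le R\le\tau$. Since $Z/\tau$ is a standard $k$-dimensional Gaussian vector, $\|Z-\tilde h\|_K\le\epsilon/2$ with conditional probability at least $(cR^{-2}k^{-1/2})^k$. The norm $\|\cdot\|_K$ dominates the uniform norm. □

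*Proof of Theorem 4.1.* Move the origin to the center of $T$, so that $T$ contains the ball of radius $1/2$. Both classes are preserved.

Consider a polynomial of total degree at most $D$ in linear forms $\mathbf c_j'u$, with $\|\mathbf c_j\|\le C_1$ and $C_1\ge1$. Put $\eta=\beta^2/(C_1D)$. Replace every $\mathbf c_j'u$ by
$$(e^{\eta\mathbf c_j'u}-1)/\eta=\mathbf c_j'u+O(\eta),$$
and multiply the result by $e^{-\beta^2\|u\|^2}=1+O(\beta^2)$. Expanding and completing squares gives a combination of kernels $e^{-\beta^2\|u-u_i\|^2}$, with nodes
$$u_i=\frac{\eta}{2\beta^2}\sum_ji_j\mathbf c_j,\qquad\|u_i\|\le\tfrac12.$$
Here the multi-index $i$ is dominated by an exponent occurring in the polynomial. The sum of absolute coefficients increases by a factor of at most $2(2/\eta)^D$. We also use that a polynomial of degree $D$ in a fixed number of variables, bounded by a constant on $[-1,1]^r$, has absolute coefficient sum at most $C^D$. This follows from its Chebyshev expansion.

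For part 1, Jackson's theorem approximates each $g_j$ within $Cm^{-\alpha}$ by a polynomial of degree $m$, on a cube containing $[-1,1]^r$ and a neighborhood of $\mathbf A_jT$. Apply the construction to its product with $q_j$. The linear forms are the rows of $\mathbf A_j$ and the coordinates of $u$. The latter occur with bounded degree, so $k\le Cm^r$ nodes suffice in total.

By the Hölder continuity of $g_j$, the uniform error is at most $C(m^{-\alpha}+\eta^{\min(\alpha,1)}+\beta^2)$. This is $O(m^{-\alpha})$ when $\beta$ is a sufficiently large negative power of $m$. Lemma A.3 applies with $\log R\le Cm\log m$ and gives
$$\Pi_*(\mathrm{KL}\le Cm^{-2\alpha})\ge\exp(-Cm^{r+1}\log m).$$
Take $m\asymp n^{1/(2\alpha+r+1)}$ and apply Theorem 3.3.

For part 2, let $m$ be a power of two. Frequencies with $\|\omega\|>m$ contribute at most $C/m$ to $v$. Divide the rest into the unit ball ($l=0$) and the shells $2^{l-1}<\|\omega\|\le2^l$. Region $l$ has $\mu$-mass at most $C2^{-l}$.

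Approximate the integral over region $l$ by sampling $N_l=m^24^{-l}$ terms. Hoeffding's inequality on a grid of mesh $m^{-2}$ shows that some sample has uniform error at most
$$C2^{-l}\sqrt{(\log m)/N_l}=C\sqrt{\log m}/m.$$
The total error is $O(m^{-1}\log^{3/2}m)$.

Each sampled cosine is a function of one linear form with a unit coefficient vector. A Taylor polynomial of degree $C(2^l+\log m)$ approximates it within $1/m$ on any fixed interval. With $\beta=m^{-2}$, the construction above therefore uses
$$k\le C\sum_lN_l(2^l+\log m)\le Cm^2\log m$$
nodes, adds an error $O(1/m)$, and has $\log R\le Cm\log m$. Hence
$$\Pi_*(\mathrm{KL}\le Cm^{-2}\log^3m)\ge\exp(-Cm^3\log^2m).$$
Take $m\asymp n^{1/5}$ and apply Theorem 3.3. □

**Lemma A.4.** *Let $p_0$ and the law of $\mathbf x$ be as in Theorem 4.2. For all large $l$, uniformly over the working dimension and the hyperparameters of the square exponential kernel,*
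$$\Pr\nolimits_\theta\{d_H(p_W)\le a_l/l\}\le\exp\{-c(m_l/l^7)^p\}.$$

*Proof.* Write $m=m_l$ and $a=a_l$, and note that $\log m\asymp l^2$. Both $p_0$ and the density of $\mathbf x$ are bounded below. So on the event in question, the set of $(\mathbf x,t)$ with $|\log(p_W/p_0)|>a/100$ has Lebesgue measure $O(l^{-2})$.

For $t\in[2/3,1]$ and $t'\in[0,1/3]$ put
$$Y(\mathbf x)=\{W(\mathbf B'\mathbf x,t)-W(\mathbf B'\mathbf x,t')\}/(t-t').$$
Call $\mathbf x$ *good* if $|Y(\mathbf x)-G(\mathbf x)|\le a/10$. Let $\mathcal E$ be the event that the points of the unit ball that are not good have measure at most $1/l$. The normalizing constants cancel in the difference, so the event in the lemma implies $\mathcal E$ for at least half of the pairs $(t,t')$. By Fubini's theorem it suffices to bound $\Pr(\mathcal E)$ uniformly.

For fixed $(t,t')$, the process $Y$ has covariance
$$\sigma^2\exp\Big[-\sum_{j=1}^pb_j^2\{\boldsymbol\xi_j'(\mathbf x-\mathbf x')\}^2\Big]$$
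for some orthonormal basis $(\boldsymbol\xi_j)$, some $\sigma\ge0$ and $0\le b_1\le\cdots\le b_p$. Put $b=b_1$, $M=\lfloor m/l^3\rfloor$ and $\Lambda=m^{\alpha+p+2}$.

*Case 1: $\sigma(b\sqrt j/M)^j\le1/\Lambda$ for some integer $1\le j\le M$.*

Consider a chord of the ball parallel to $\boldsymbol\xi_1$. The $j$th derivative of $Y$ along it has variance
$$\sigma^2b^{2j}(2j)!/j!\le(\sqrt2M)^{2j}/\Lambda^2.$$
A centered Gaussian vector $X$ in a Hilbert space satisfies $\Pr(\|X\|^2>v\,\mathbb E\|X\|^2)\le2e^{-v/4}$. So, except with probability $2\exp(-m^{2p}/4)$, the $L_1$ norm of this derivative on the chord is at most $2m^p(\sqrt2M)^j/\Lambda$. Call the chord *regular* when this bound holds.

Divide a regular chord into at most $20M/j+1$ intervals of length at most $j/(10M)$. On each, the Taylor polynomial of $Y$ of degree $j-1$ has error at most
$$10M\Big(\frac{e}{10M}\Big)^j\,\frac{2m^p(\sqrt2M)^j}{\Lambda}\le20m^{-\alpha-1}=o(a).$$
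Let $G_-$ be the part of $G$ with frequencies below $m$, including $c_0$. Since $m_{l-1}=o(M)$, Taylor polynomials of degree $j+Cl^2$ approximate $G_-$ within $o(a)$ on the same intervals. Therefore $Y-G_-$ is within $o(a)$ of a piecewise polynomial $P$ that has $O(Ml^2)=O(m/l)$ breakpoints and strict local maxima.

Let $\mathcal A$ be the set of $\mathbf x$ with $\|\mathbf x\|\le1/2$ and $\cos(mx_i)\ge1-1/(2p)$ for every $i$. Its measure is at least $c$. Put $s=\pi/(m\|\boldsymbol\xi_1\|_\infty)=O(1/m)$. A move by $\pm s\boldsymbol\xi_1$ reverses the sign of one of the cosines. Hence, for $\mathbf x\in\mathcal A$, the sum $\sum_i\cos(mx_i)$ exceeds its values at $\mathbf x\pm s\boldsymbol\xi_1$ by at least one. The frequencies above $m$ contribute $o(a)$ to $G$.

Suppose $\mathbf x\in\mathcal A$ lies on a regular chord, and that $\mathbf x$ and $\mathbf x\pm s\boldsymbol\xi_1$ are all good. Then $P(\mathbf x)>P(\mathbf x\pm s\boldsymbol\xi_1)$, so $\mathbf x$ is within $s$ of a breakpoint or a strict local maximum of $P$. Such points have total measure $O(1/l)$.

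On $\mathcal E$, the three points are good for all $\mathbf x\in\mathcal A$ outside a set of measure $3/l$. Thus the irregular chords must have transverse measure at least $c$. Markov's inequality gives $\Pr(\mathcal E)\le C\exp(-m^{2p}/4)$.

*Case 2: $\sigma(b\sqrt j/M)^j>1/\Lambda$ for every integer $1\le j\le M$.*

Put $J=\lfloor M/l^4\rfloor$ and $N=J^p$. In the coordinates $(\boldsymbol\xi_j)$, take a uniformly shifted grid of $N$ points with spacing $1/(pJ)$ in the cube $[0,1/p]^p$. This cube lies in the unit ball. On $\mathcal E$, for at least half of the shifts, at least half of the grid points are good.

We show that for every shift and every subset $I$ of the grid,
$$\Pr(|Y-G|\le a\text{ on }I)\le(Ca)^{|I|}. \tag{9}$$
This gives $\Pr(\mathcal E)\le2^{N+1}(Ca)^{N/2}\le e^{-N}$ for large $l$, as required.

Suppose first that $b\ge M/l^3$. Then $b$ times the spacing is at least $l/p$, so the correlation matrix on $I$ has eigenvalues in $[1/2,2]$ for large $l$. Since $G\ge1$, all coordinates are at least $1/2$ on the event in (9). The joint density there is at most $\{C\sigma^{-1}e^{-1/(16\sigma^2)}\}^{|I|}\le C^{|I|}$, which proves (9).

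Now suppose $b<M/l^3$. The Vandermonde formula gives
$$\det\big(q^{(i-i')^2}\big)_{0\le i,i'\le j}=\prod_{0\le i<i'\le j}\big(1-q^{2(i'-i)}\big).$$
The successive conditional variances for this one dimensional correlation matrix are therefore $\prod_{i=1}^j(1-q^{2i})$, which decrease in $q$. The covariance on our grid is a Kronecker product, and so is its Cholesky factor. Consequently the variance of $Y$ at a grid point, given its lexicographic predecessors, is at least $\sigma^2e^{-pS}$, where, with $\kappa=2b^2/(pJ)^2$,
$$S=-\sum_{i=1}^J\log(1-e^{-i\kappa})\le\min\Big\{\frac{\pi^2}{6\kappa},\ J\log\Big(1+\frac1\kappa\Big)\Big\}.$$

If $b^2\ge M/e^2$, use the hypothesis of Case 2 with $j=\lfloor M^2/(e^2b^2)\rfloor$. Since $M^2/b^2>l^6$ and $\log\Lambda=O(l^2)$, it gives $\log\sigma\ge M^2/(10b^2)$. Meanwhile $S\le CJ^2/b^2=o(M^2/b^2)$.

If $b^2<M/e^2$, use $j=M$. This gives $\log\sigma\ge\frac M2\log(M/b^2)-\log\Lambda$. Meanwhile
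$$S\le CJ\{\log(M/b^2)+\log m\}=o\{M\log(M/b^2)\}.$$

In both situations every conditional variance is at least one. Conditioning only on the predecessors in $I$ cannot decrease it, and (9) follows. □

*Proof of Theorem 4.2.* The assertion about $\Pi_*$ is part 1 of Theorem 4.1, with $r=1$ and $q_j(u)=t$.

For $\Pi$ we compare prior masses, as in Castillo (2008). Truncate $G$ at frequency $m$, and replace $t$ by $m^\alpha\sin(m^{-\alpha}t)$. This changes $tG$ by $O(m^{-\alpha})$. Lemma A.2 applies with $r=p$ and with frequency bound $1$ in the $t$ coordinate. Take $m=n^{1/(2\alpha+p)}$. By (4) and (5),
$$D_n\ge\exp\big(-n^{p/(2\alpha+p)}\log^Cn\big)$$
with probability tending to one.

Fix $\eta'>0$ and let $l$ be the least integer with $m_l\ge n^{1/(2\alpha+p)+\eta'}$. By Lemma A.4 and (6), $\Pi^{(n)}(d_H\le a_l/l)\to0$ in probability. Since $m_l/m_{l-1}=m_l^{o(1)}$,
$$a_l/l=n^{-\alpha/(2\alpha+p)-\alpha\eta'-o(1)}.$$
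Choosing $\eta'<\eta/\alpha$ proves the assertion.

For an arbitrary fixed hyperprior, $W$ and $G$ are bounded, so some Kullback-Leibler ball of finite radius has positive prior mass. Then (4) and (5) give $D_n\ge e^{-n\log n}$ with probability tending to one. Repeat the argument with the least $l$ for which $m_l\ge n^{1/p+\eta'}$. □
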